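\documentclass[a4paper, 12pt]{article}

\usepackage{amsmath, amssymb, amsfonts}
\usepackage{fullpage}
\usepackage{bm}
\usepackage{dsfont}
\usepackage{theorem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
{\theorembodyfont{\upshape}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
}

\def\qed{\hfill \vrule height 5pt width 5pt depth 0pt \medskip}
\newcommand{\proof}{\noindent {\bf Proof. }}
\def\diag{{\rm diag}}
\newcommand{\one}{\mathds{1}}
\newcommand{\sg}{\bm{\sigma}}

\begin{document}

\title{\LARGE \bf Multistability of Self-Attention Dynamics:\\ a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Altafini describes the local stability of the consensus, bipartite consensus and polygonal equilibria of the self-attention dynamics of a transformer. The theorem is false as printed: its criterion for bipartite consensus needs corrections, and polygonal equilibria can be exponentially stable. In this paper we prove the consensus statement and the corrected bipartite criterion in about one page, for arbitrary query and key matrices and arbitrary group sizes. The proof does not differentiate the softmax. It tests the sign of a symmetric matrix, and yields a criterion which is already factored. For polygonal equilibria we give counterexamples, and conditions under which the instability claim does hold.
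\end{abstract}

\section{Introduction}

In a transformer \cite{vaswani}, each layer moves every token towards a weighted average of all tokens, transformed by a value matrix $V$. The weights are a softmax of scores built from a query matrix $Q$ and a key matrix $K$. When depth is read as time and the tokens are normalized, one obtains a multiagent system on the sphere \cite{geshkovski}. As with other such systems \cite{caponigro,markdahl}, a basic question is whether the agents reach consensus \cite{abella} or can remain apart.

For symmetric $V$, the main result of Altafini \cite[Theorem~2]{altafini} answers the local version of this question with three statements. First, consensus is asymptotically stable at the principal eigenvector of $V$ and unstable at the others. Second, a bipartite consensus, in which the tokens form two antipodal groups, is asymptotically stable iff certain inequalities hold. Third, all polygonal equilibria, at which the attention output vanishes, are unstable. The proof computes the Jacobian in the ambient space, including the derivatives of the softmax, and then constructs three classes of eigenvectors, once for consensus and once for bipartite consensus. Discrete-time counterparts appear in \cite{li,altafini-dt}.

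The aim of this paper is to give a simpler proof. The theorem cannot be proved as printed (we refer throughout to the arXiv text), so we first say what becomes of each statement.
\begin{itemize}
\item The first statement is true, and is proved in full in Theorem~\ref{thm:main}.
\item The second needs three corrections. Two signs in the inequalities must be changed, one condition must be dropped for a group made of a single token, and the equivalence holds for exponential rather than asymptotic stability. Examples~\ref{ex:signs}--\ref{ex:boundary} show that the printed version fails on each count. The corrected statement is proved in Theorem~\ref{thm:main}, and written in the original variables in Proposition~\ref{prop:original}.
\item The third is false, even for positive definite $V$ (Example~\ref{ex:polygon}). Proposition~\ref{prop:polygon} recovers it under additional hypotheses.
\end{itemize}

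The closest later works are \cite{kuehn,yellin}. Kuehn and Yoon \cite[Theorem~5.2 and Remark~5.3]{kuehn} obtain a stability criterion and explicit stability regimes for bipartite consensus when $Q^TK$ is a positive multiple of $V$. Yellin Bergovoy, David and Gower \cite[Sections~2--3]{yellin} treat the case in which $Q^TK$ is a multiple of the identity. They note that the attention weights can be frozen in the linearization, and derive the threshold for two equal groups; for general group sizes they refer to \cite{altafini}. We use the coordinate equation \cite[eq.~(3.1)]{kuehn} and freeze the weights as in \cite{yellin}, here for any $Q$ and $K$. The splitting into zero-sum and groupwise constant perturbations is already in \cite{altafini}, and symmetrizing by the softmax denominators is the linear form of the weighted metric of \cite{geshkovski}.

Our simplification lies in what follows the linearization. The identity $e^{\pm b}=(1\pm\tanh b)\cosh b$ turns it into one symmetric matrix, diagonal plus rank two, which covers consensus and bipartite consensus together. It then suffices to apply this matrix to two vectors: the vector of signs of the tokens and the vector of all ones. No block Jacobian, characteristic roots or expanded trace and determinant inequalities are needed. The answer also comes out factored, which explains two numerical observations of \cite{altafini} (Corollary~\ref{cor:threshold}).

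\paragraph*{Notation} Vectors are in boldface, $\one$ is the vector of all ones, and $\bm e_1,\ldots,\bm e_d$ is the standard basis of $\mathbb{R}^d$. For a symmetric matrix, $H\succ0$ and $H\prec0$ mean positive and negative definite. Stability is always local and relative to the product of spheres.

\section{Model formulation}

Let $d\geq2$ and $B=Q^TK\in\mathbb{R}^{d\times d}$. The tokens $\bm x_1,\ldots,\bm x_n\in\mathbb{S}^{d-1}$ obey
\begin{equation}
\dot{\bm x}_i=P_iV\sum_{h=1}^nA_{ih}(\bm x)\,\bm x_h,\qquad
A_{ih}(\bm x)=\frac{e^{\bm x_i^TB\bm x_h}}{\sum_{\ell=1}^ne^{\bm x_i^TB\bm x_\ell}},
\label{eq:model}
\end{equation}
where $P_i=I-\bm x_i\bm x_i^T$. The matrix $B$ is arbitrary. On $V$ we keep the hypothesis of \cite{altafini}.

\begin{assumption}
\label{ass:V}
$V$ is symmetric, with eigenvalues $\lambda_1>\lambda_2\geq\ldots\geq\lambda_d$ and $\lambda_1>0$.
\end{assumption}

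Let $\bm v_1,\ldots,\bm v_d$ be a corresponding orthonormal basis of eigenvectors. The only external result needed for the main theorem is Lyapunov's indirect method \cite[Chapter~4]{khalil}: an equilibrium of a smooth vector field is exponentially stable iff all eigenvalues of its linearization have negative real part, and it is unstable if one of them has positive real part.

\section{Self-attention dynamics}

\subsection{Equilibria}

For each $k$ and each sign vector $\sg\in\{\pm1\}^n$, the point $\bm x_i=\sigma_i\bm v_k$, $i=1,\ldots,n$, is an equilibrium of \eqref{eq:model}, because $P_iV\bm v_k=0$. It is a {\em consensus} if all signs agree, and a {\em bipartite consensus} otherwise. Let $n_1$ and $n_2$ be the sizes of the groups with $\sigma_i=1$ and $\sigma_i=-1$, and put
\[
\tau=\tanh(\bm v_k^TB\bm v_k),\qquad \nu=\frac{\one^T\sg}{n}=\frac{n_1-n_2}{n}.
\]
Thus $|\tau|<1$ and $|\nu|\leq1$. A point at which $V\sum_hA_{ih}(\bm x)\bm x_h=0$ for all $i$ is a {\em polygonal equilibrium}.

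\subsection{Stability analysis}

\begin{theorem}
\label{thm:main}
Consider the system \eqref{eq:model} under Assumption~\ref{ass:V}. The consensus at $\pm\bm v_1$ is exponentially stable, and the consensus at $\pm\bm v_k$, $k\geq2$, is unstable. A bipartite consensus at $\bm v_k$ is exponentially stable iff
\begin{gather}
\lambda_k(\tau+\nu)>0\ \text{ if } n_1\geq2,\qquad \lambda_k(\tau-\nu)>0\ \text{ if } n_2\geq2,
\label{eq:c1}\\
(\lambda_k-\lambda_j)(\tau+\nu^2)>0\qquad\forall\,j\neq k,
\label{eq:c2}\\
(\lambda_k-\lambda_j)\big(\lambda_k(\tau^2-\nu^2)-\lambda_j\tau(1-\nu^2)\big)>0\qquad\forall\,j\neq k.
\label{eq:c3}
\end{gather}
It is unstable if one of the required inequalities is strictly reversed.
\end{theorem}

The proof uses one lemma, which reduces stability to the sign of a quadratic form.

\begin{lemma}
\label{lem:lin}
The linearization of \eqref{eq:model} at $\bm x_i=\sigma_i\bm v_k$ is the direct sum over $j\neq k$ of the systems $Z\dot{\bm\eta}=H_j\bm\eta$ in $\mathbb{R}^n$, where $Z=\diag(1+\tau\nu\sigma_i)\succ0$ and
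\begin{equation}
H_j=\frac{\lambda_j}{n}\big(\one\one^T+\tau\sg\sg^T\big)-\lambda_k\,\diag(\tau+\nu\sigma_i).
\label{eq:H}
\end{equation}
The equilibrium is exponentially stable iff $H_j\prec0$ for all $j\neq k$, and it is unstable if some $H_j$ has a positive eigenvalue.
\end{lemma}

\proof
The numbers $\bm v_j^T\bm x_i$, $j\neq k$, are local coordinates which vanish at the equilibrium. Fix $j$ and put $\eta_i=\bm v_j^T\bm x_i$. Multiplying \eqref{eq:model} by $\bm v_j^T$ gives the exact equation
\[
\dot\eta_i=\lambda_j\sum_hA_{ih}(\bm x)\,\eta_h-\Big(\sum_hA_{ih}(\bm x)\,\bm x_i^TV\bm x_h\Big)\eta_i .
\]
Every term has a factor $\eta_h$ or $\eta_i$, so we linearize by evaluating the coefficients at the equilibrium. There $\bm x_i^TV\bm x_h=\lambda_k\sigma_i\sigma_h$ and, since $e^{\pm b}=(1\pm\tanh b)\cosh b$,
\[
A_{ih}=\frac{1+\tau\sigma_i\sigma_h}{n(1+\tau\nu\sigma_i)},\qquad
\sum_hA_{ih}\sigma_i\sigma_h=\frac{\tau+\nu\sigma_i}{1+\tau\nu\sigma_i}.
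\]
This gives $Z\dot{\bm\eta}=H_j\bm\eta$. Finally, $Z^{-1}H_j$ is similar to the symmetric matrix $Z^{-1/2}H_jZ^{-1/2}$, whose eigenvalues have the same signs as those of $H_j$.
\qed

\noindent{\bf Proof of Theorem~\ref{thm:main}.}
At a consensus, $H_j=(1+\tau)(\frac{\lambda_j}{n}\one\one^T-\lambda_kI)$, with eigenvalues $(1+\tau)(\lambda_j-\lambda_k)$ on $\one$ and $-(1+\tau)\lambda_k$ on $\one^\perp$. They are all negative if $k=1$. If $k\geq2$, the first is positive for $j=1$.

At a bipartite consensus, $\sg$ and $\one$ span a plane $\mathcal U$. Its orthogonal complement consists of the vectors with zero sum on each group. On these the first term of \eqref{eq:H} vanishes, which leaves the eigenvalues $-\lambda_k(\tau+\nu)$ and $-\lambda_k(\tau-\nu)$, with multiplicities $n_1-1$ and $n_2-1$. They are negative iff \eqref{eq:c1} holds. On $\mathcal U$,
\[
H_j\sg=(\lambda_j-\lambda_k)(\tau\sg+\nu\one),\qquad
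H_j\one=\nu(\tau\lambda_j-\lambda_k)\sg+(\lambda_j-\tau\lambda_k)\one .
\]
Hence
\[
\sg^TH_j\sg=n(\lambda_j-\lambda_k)(\tau+\nu^2),\qquad
\det H_j|_{\mathcal U}=(\lambda_j-\lambda_k)\big(\lambda_j\tau(1-\nu^2)-\lambda_k(\tau^2-\nu^2)\big).
\]
By Sylvester's criterion, $H_j$ is negative definite on $\mathcal U$ iff the first number is negative and the second is positive. These are \eqref{eq:c2} and \eqref{eq:c3}. A strict reversal of any of the conditions gives $H_j$ a positive eigenvalue, and Lemma~\ref{lem:lin} concludes the proof.
\qed

\subsection{Other forms of the criterion}

To compare with \cite{altafini}, we introduce its variables, omitting the superscript $k$:
\begin{gather*}
\alpha_1=e^{\bm v_k^TB\bm v_k},\qquad\alpha_2=1/\alpha_1,\qquad
\beta_1=n_1\alpha_1+n_2\alpha_2,\qquad\beta_2=n_1\alpha_2+n_2\alpha_1,\\
\delta_1=\frac{n_1\alpha_1-n_2\alpha_2}{\beta_1}=\frac{\tau+\nu}{1+\tau\nu},\qquad
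\delta_2=\frac{n_2\alpha_1-n_1\alpha_2}{\beta_2}=\frac{\tau-\nu}{1-\tau\nu}.
\end{gather*}

\begin{proposition}
\label{prop:original}
A bipartite consensus at $\bm v_k$ is exponentially stable iff $\delta_\ell\lambda_k>0$ for each $\ell$ with $n_\ell\geq2$ and, for all $j\neq k$,
\begin{equation}
\begin{gathered}
\Big(1+\frac{\alpha_2(n_1^2+n_2^2)}{2\alpha_1n_1n_2}\Big)\lambda_j-\Big(1-\frac{\alpha_2^2}{\alpha_1^2}\Big)\lambda_k<0,\\
-\delta_1\delta_2\lambda_k^2+\Big(\delta_2\frac{n_1\alpha_1}{\beta_1}+\delta_1\frac{n_2\alpha_1}{\beta_2}\Big)\lambda_j\lambda_k
+\frac{n_1n_2}{\beta_1\beta_2}(\alpha_2^2-\alpha_1^2)\lambda_j^2<0 .
\end{gathered}
\label{eq:original}
\end{equation}
\end{proposition}

\proof
The conditions on $\delta_\ell$ are \eqref{eq:c1}. Both $Z$ and $H_j$ preserve $\mathcal U$, so \eqref{eq:c2}--\eqref{eq:c3} hold iff each $M_j=Z^{-1}H_j|_{\mathcal U}$ has negative trace and positive determinant. In the basis of the indicator vectors of the two groups,
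\[
M_j=\lambda_j\begin{bmatrix}n_1\alpha_1/\beta_1&n_2\alpha_2/\beta_1\\ n_1\alpha_2/\beta_2&n_2\alpha_1/\beta_2\end{bmatrix}
-\lambda_k\begin{bmatrix}\delta_1&0\\0&\delta_2\end{bmatrix}.
\]
The second expression in \eqref{eq:original} is $-\det M_j$. The first is $\beta_1\beta_2\,{\rm tr}\,M_j/(2n_1n_2\alpha_1^2)$, because $n_1\beta_2+n_2\beta_1=2n_1n_2\alpha_1+(n_1^2+n_2^2)\alpha_2$ and $\beta_1\beta_2(\delta_1+\delta_2)=2n_1n_2(\alpha_1^2-\alpha_2^2)$.
\qed

\begin{remark}
The matrix $M_j$ agrees with \cite[Lemma~10]{altafini}. The inequalities printed in \cite[Theorem~2]{altafini} differ from \eqref{eq:original} by a minus sign inside the first parenthesis and a plus sign in front of $\delta_1\delta_2\lambda_k^2$. That theorem also requires $\delta_\ell\lambda_k>0$ when $n_\ell=1$. In this case the requirement comes only from an eigenvector normal to the sphere, and such eigenvectors do not affect stability \cite[Remark~2]{altafini-dt}.
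\end{remark}

The factored conditions can be solved explicitly. For $\tau\neq0$ put $\rho=\dfrac{\tau^2-\nu^2}{\tau(1-\nu^2)}$.

\begin{corollary}
\label{cor:threshold}
A bipartite consensus at $\bm v_k$ is exponentially stable exactly in the following two cases:
\begin{enumerate}
\item $k=1$, $\tau>0$, $\lambda_2<\rho\lambda_1$, and either $\tau>|\nu|$ or $\min(n_1,n_2)=1$;
\item $k=d$, $\lambda_d<\lambda_{d-1}$, $\tau<-|\nu|$ and $\lambda_1<\rho\lambda_d$.
\end{enumerate}
In the second case $\lambda_d<-\lambda_1$.
\end{corollary}

\proof
Condition \eqref{eq:c2} says that either $k=1$ and $\tau+\nu^2>0$, or $k=d$, $\lambda_d$ is simple and $\tau+\nu^2<0$. Condition \eqref{eq:c3} can be written as
\[
(\lambda_k-\lambda_j)^2\tau(1-\nu^2)>\lambda_k(1-\tau)\,(\lambda_k-\lambda_j)(\tau+\nu^2).
\]
Together they force $\tau>0$ when $k=1$, and $\tau<0$, $\lambda_d<0$ when $k=d$. In both cases $(\lambda_k-\lambda_j)\tau>0$, so \eqref{eq:c3} becomes $\lambda_j<\rho\lambda_k$ for all $j\neq k$. For $k=1$, \eqref{eq:c1} is the last condition of case~1. For $k=d$, the inequality $\lambda_1<\rho\lambda_d$ gives $\rho<0$, that is, $\tau<-|\nu|$. Then \eqref{eq:c1} holds, and $|\rho|\leq|\tau|<1$ gives $\lambda_d<-\lambda_1$. Conversely, each of the two cases implies \eqref{eq:c1}--\eqref{eq:c3} by the same equivalences, where in case~2 $\rho<0$ gives $\lambda_d<0$.
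\qed

In \cite[Example~3]{altafini} stable bipartite equilibria were observed only at $\bm v_1$ and $\bm v_d$, and at $\bm v_d$ only when $|\lambda_d|>\lambda_1$. The corollary proves both facts for exponential stability. For $\nu=0$ we have $\rho=\tau$, and case~1 is the threshold of \cite[Section~3.1]{yellin}.

\subsection{Polygonal equilibria}

At a polygonal equilibrium the derivative of the attention weights does enter the linearization, and it can be stabilizing (Example~\ref{ex:polygon}). The argument of \cite[Lemma~11]{altafini} only bounds this contribution, which is of the same order as the term it keeps. The next proposition, which is independent of Theorem~\ref{thm:main}, gives what we can prove instead. The perturbations $P_i\bm w$ in its proof are the test directions used for consensus on spheres in \cite{markdahl}.

\begin{proposition}
\label{prop:polygon}
Let $V$ be invertible and satisfy Assumption~\ref{ass:V}.
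\begin{enumerate}
\item A point $\bm x$ is a polygonal equilibrium iff $\sum_i\bm x_i=0$ and $\bm x_i^TB\bm x_h=0$ for all $i,h$.
\item A polygonal equilibrium is unstable if $V(I-C+CB^T)$ has an eigenvalue with positive real part, where $C=\frac1n\sum_i\bm x_i\bm x_i^T$. In particular, all polygonal equilibria are unstable if $\lambda_2>0$ and $B$ is symmetric and semidefinite (for instance if $Q=K$).
\item If $d\geq3$ and $B+B^T$ is invertible, no polygonal equilibrium is asymptotically stable.
\end{enumerate}
\end{proposition}

\proof
1. Sufficiency is clear. Conversely, put $s_{ih}=\bm x_i^TB\bm x_h$. From $\sum_hA_{\ell h}\bm x_h=0$ we get $\sum_hA_{\ell h}s_{ih}=0$ for all $i,\ell$. As $\log A_{ih}-s_{ih}$ does not depend on $h$,
\[
\sum_h(A_{ih}-A_{\ell h})(\log A_{ih}-\log A_{\ell h})=\sum_h(A_{ih}-A_{\ell h})(s_{ih}-s_{\ell h})=0 .
\]
The terms on the left are nonnegative, so all rows of $A$ equal one probability vector $(a_h)$. Then $s_{ih}-s_{\ell h}$ is independent of $h$ and has zero mean with respect to $(a_h)$, so it vanishes. Hence $s_{\ell h}=\sum_ia_is_{ih}=(\sum_ia_i\bm x_i)^TB\bm x_h=0$. Thus $A$ is uniform and $\sum_i\bm x_i=0$.

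2. By part~1, the linearization on tangent vectors $\bm u_i\perp\bm x_i$ is
\begin{equation}
\dot{\bm u}_i=P_iV\Big[\frac1n\sum_h\Big(\bm u_h+(\bm u_i^TB\bm x_h+\bm x_i^TB\bm u_h)\,\bm x_h\Big)\Big],
\label{eq:polylin}
\end{equation}
where the derivative of the softmax denominator drops out because $\sum_h\bm x_h=0$. For $\bm u_i=P_i\bm w$ we have $\bm u_i^TB\bm x_h=\bm w^TB\bm x_h$ and $\bm x_i^TB\bm u_h=\bm x_i^TB\bm w$, so the square bracket equals $(I-C+CB^T)\bm w$. Let $\bm w$ be a possibly complex eigenvector of $V(I-C+CB^T)$ with eigenvalue $\mu\neq0$. The bracket is then nonzero, so $\bm u\neq0$, and $\bm u$ is an eigenvector of \eqref{eq:polylin} with eigenvalue $\mu$.

If $B$ is symmetric and semidefinite, $\bm x_i^TB\bm x_i=0$ gives $B\bm x_i=0$, so $CB^T=0$. The matrix $V(I-C)$ has the same eigenvalues as $RVR$, where $R=(I-C)^{1/2}$. Since $C$ is positive semidefinite with trace $1$, $R$ has rank at least $d-1$, and its range contains a nonzero vector of ${\rm span}(\bm v_1,\bm v_2)$. If $\lambda_2>0$, $RVR$ therefore has a positive eigenvalue.

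3. It suffices to show that the equilibrium is not isolated. If the tokens span a subspace of dimension at least $2$, rotations of this subspace preserve the conditions of part~1. Otherwise $\bm x_i=\pm\bm w$ for a unit vector $\bm w$ with $\bm w^TB\bm w=0$. The vector $(B+B^T)\bm w$ is nonzero and orthogonal to $\bm w$, so near $\bm w$ the set $\{\bm y\in\mathbb{S}^{d-1}:\bm y^TB\bm y=0\}$ is a manifold of dimension $d-2\geq1$. Moving $\bm w$ along it again preserves the conditions of part~1.
\qed

\section{Examples}

The following examples show that the changes made to \cite[Theorem~2]{altafini} are necessary. All satisfy Assumption~\ref{ass:V}, and any $B$ is realized by $Q=I$, $K=B$.

\begin{example}[Signs]
\label{ex:signs}
Take $V=\diag(1,0)$, $B=I$, $n_1=n_2=2$ and $k=1$. Then $\tau>0=\nu$ and \eqref{eq:c1}--\eqref{eq:c3} hold, so the equilibrium is exponentially stable. The second inequality printed in \cite{altafini} reads $\tau^2<0$.
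\end{example}

\begin{example}[A group of one token]
\label{ex:single}
Take $V=\diag(1,-1)$, $n_1=2$, $n_2=1$, $k=1$, and $B$ such that $\tau=1/4$. Then $\nu=1/3$ and \eqref{eq:c1}--\eqref{eq:c3} hold, although $\delta_2\lambda_1<0$.
\end{example}

\begin{example}[Equality in the criterion]
\label{ex:boundary}
Take any $d\geq2$, $n=2$, $V=\diag(1,-1,\ldots,-1)$ and $B=\diag(0,c,\ldots,c)$, with the equilibrium $\bm x_1=-\bm x_2=\bm e_1$. Here $\tau=\nu=0$ and $H_j=-\frac12\one\one^T$, with eigenvalues $-1$ on $\one$ and $0$ on $\sg$. The manifold $\{\bm x_2=-\bm x_1\}$ is invariant (cf.\ \cite[Proposition~4.3]{kuehn}) and tangent to the kernel of the linearization, so it is a center manifold. On it $\dot{\bm x}_1=\tanh(\bm x_1^TB\bm x_1)P_1V\bm x_1$, and the angle $\psi$ between $\bm x_1$ and $\bm e_1$ obeys
\[
\dot\psi=-\sin(2\psi)\tanh(c\sin^2\psi)=-2c\psi^3+O(\psi^5).
\]
When the remaining eigenvalues have negative real part, an equilibrium is asymptotically stable, or unstable, if it is so on a center manifold \cite[Chapter~1]{carr}. Ours is therefore asymptotically stable for $c>0$ and unstable for $c<0$. None of $\lambda_j$, $n_\ell$, $\alpha_\ell$, $\beta_\ell$, $\delta_\ell$ depends on $c$. Hence no condition on these quantities characterizes asymptotic stability.

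This equilibrium is also polygonal. Taking $c>0$ shows that neither $\lambda_2>0$ in part~2 of Proposition~\ref{prop:polygon} nor the invertibility of $B+B^T$ in part~3 can be dropped.
\end{example}

\begin{example}[An exponentially stable polygonal equilibrium]
\label{ex:polygon}
Take $d=2$, any even $n$, and
\[
V=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad B=-3\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
\bm x_i=\sigma_i\bm e_1,\qquad\one^T\sg=0 .
\]
All scores vanish and the tokens sum to zero, so this is a polygonal equilibrium. It is not a bipartite consensus, since $\bm e_1$ is not an eigenvector of $V$. With $\bm u_i=\eta_i\bm e_2$, the bracket in \eqref{eq:polylin} is $\frac1n(\one^T\bm\eta)\bm e_2-3(\eta_i+\frac1n\sigma_i\sg^T\bm\eta)\bm e_1$, and so
\[
\dot{\bm\eta}=\Big(\frac2n\one\one^T-\frac3n\sg\sg^T-3I\Big)\bm\eta .
\]
The eigenvalues are $-1$ on $\one$, $-6$ on $\sg$, and $-3$ on the vectors orthogonal to both. The equilibrium is exponentially stable. Moreover, $\bm e_1$ is a simple zero of $\bm y^TB\bm y$ on the circle, so a stable polygonal equilibrium persists under small changes of $B$ and $V$.
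\end{example}

\section{Conclusion}

The linear stability of consensus and bipartite consensus in the self-attention dynamics is decided by the symmetric matrices \eqref{eq:H}, in which the query and key matrices appear only through the scalar $\tau$. This gives a short proof of the first statement of \cite[Theorem~2]{altafini} and of the corrected second statement. The third statement is false in general. We have not classified the polygonal equilibria beyond Proposition~\ref{prop:polygon}, nor the cases of equality in \eqref{eq:c1}--\eqref{eq:c3}. The examples show that both depend on entries of $Q^TK$ which the criterion does not involve.

\end{document}
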